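# A Short Proof of the Asymptotic Approximation of TCP CUBIC

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the limit theorem of Poojary and Sharma for TCP CUBIC. The model is one connection with constant round trip time, no window cap and no Reno mode, whose packets are lost independently with probability $p$. The theorem says that the window sizes at loss epochs, multiplied by $p^{3/4}$, converge as $p\to0$ to a Harris recurrent Markov chain with a unique invariant distribution, provided the scaled initial windows converge. We deduce this, together with its uniformity in the initial window, from a deterministic estimate in which $p$ does not appear. For integer windows, the same estimate gives the asymptotics of the stationary mean window, a step which was heuristic in the original argument.

## 1 Introduction

TCP controls congestion by cutting its window after a loss and enlarging it between losses. In TCP CUBIC [1], the window grows as a cubic function of the time since the last loss. The Linux, Windows and Apple stacks all use this algorithm by default [2], so the dependence of its throughput on the loss probability $p$ is of practical interest.

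We begin with the earlier work on small loss probabilities. In [3], the authors prove limit theorems for additive increase multiplicative decrease algorithms and their invariant measures. For TCP Reno they find an autoregressive structure in the limit. In [4], the authors treat increments and decrements which are powers of the current window, and obtain convergence of stationary distributions from tightness and uniqueness. In [5], the authors rescale time so that window dependent losses become a Poisson process. CUBIC falls outside these models, since its growth depends on the window at the last loss.

For CUBIC, a throughput formula under periodic losses is given in [1]. The limit theorem under random packet losses is due to Poojary and Sharma [6]. All numbering and comparisons below refer to the arXiv version of their paper. Their theorem consists of the convergence of the scaled time between losses (Proposition 4), the convergence of the scaled window chain (Proposition 5 and Corollary 2), and the Harris recurrence and unique invariant distribution of the limit (Proposition 6). In [7], the authors study a different CUBIC model, in which losses arrive at a rate independent of the window. They prove ergodicity by drift conditions, and they single out the three properties of the growth curve which form our Lemma 1.

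In this paper, we reprove the whole theorem of [6], for all values of the CUBIC parameters. Our main observation is deterministic. Let a discrete source and a fluid source start from the same window and send the same amount of data. Then their sending times, and the cube roots of their final windows, differ by at most a constant which depends on neither the window nor the amount of data. After scaling, this constant becomes $O(p^{1/4})$, and convergence follows path by path. The same estimate bounds the mean windows for all $p$ at once, which gives the invariant distributions.

Driving all the chains by common exponential variables is a standard device, in the spirit of [3] and [5]. The principle that an irreducible chain with a transition density and an invariant distribution is Harris recurrent is also known; see [8]. We prove the case we need directly. No result of [3]–[8] is assumed.

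The paper proceeds as follows. Section 2 sets up the model. Section 3 compares it with a fluid model, and Section 4 adds random losses. Section 5 proves the main theorem (Propositions 3 and 4) and then the throughput asymptotics. Section 6 compares the two proofs, and Section 7 concludes. The main theorem rests only on Lemmas 1–3. Propositions 1, 2 and 5 are complements.

## 2 System model for TCP CUBIC

Fix the CUBIC parameters $C>0$, $\beta\in(0,1)$ and the round trip time (RTT) $R>0$. Put $b=1-\beta$ and $\gamma=CR^3$, and measure time in RTTs. As in the analysis of [6], there is no maximum window, slow start or Reno mode. If a loss leaves the window at $x\ge0$, then until the next loss the window follows the strictly increasing curve

$$
w_x(t)=C\bigl(Rt-K(x)\bigr)^3+\frac xb,\qquad K(x)=\Bigl(\frac{\beta x}{bC}\Bigr)^{1/3}. \tag{1}
$$

Note that $w_x(0)=x$.

**Lemma 1.** *For all $x,t\ge0$ and $h>0$:*

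- *(a) $w_{h^3x}(ht)=h^3w_x(t)$;*
- *(b) $w_x(t)\ge x+\gamma t^3/4$;*
- *(c) $t\mapsto w_x(t)^{1/3}$ is Lipschitz with constant $L=\gamma^{1/3}b^{-2/3}$.*

*Proof.* Part (a) follows from $K(h^3x)=hK(x)$. Expanding (1) gives

$$
w_x(t)=x+\gamma t^3/4+3CRt\,\bigl(K(x)-Rt/2\bigr)^2,
$$

which proves (b). Both $w_x(t)$ and $x/b$ lie in $[0,w_x(t)/b]$. Hence $w_x'=3\gamma^{1/3}|w_x-x/b|^{2/3}\le3Lw_x^{2/3}$, which proves (c). ∎

After a loss which leaves the window at $v$, the source sends $\lfloor w_v(j)\rfloor$ packets in round $j=0,1,\dots$. By the end of round $m$ it has sent

$$
S_v(m)=\sum_{j=0}^m\lfloor w_v(j)\rfloor
$$

packets. Packets are lost independently with probability $p\in(0,1)$. Let $V_n(p)$ be the window just after the $n$th loss epoch, and let $G_n(p)$ be the index of the next round that contains a loss. Then

$$
\mathbb P\bigl(G_n(p)>m\mid V_n(p)=v\bigr)=(1-p)^{S_v(m)},\qquad
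V_{n+1}(p)=\bigl[\,b\,w_{V_n(p)}(G_n(p))\,\bigr]. \tag{2}
$$

Here $[y]=\max\{1,\lfloor y\rfloor\}$, so that windows are positive integers.

In [6], windows are treated as integers, but the update is displayed without rounding. Lemma 2 and Proposition 3 use only $|[y]-y|\le1$. The main theorem is therefore proved for the reading $[y]=y$ as well.

## 3 Fluid model for TCP CUBIC

By time $t$, a fluid source started from $x$ has sent the amount of data

$$
A_x(t)=\int_0^tw_x(s)\,ds=xt+\tfrac32CRK(x)^2t^2-CR^2K(x)t^3+\tfrac14CR^3t^4. \tag{3}
$$

Suppose that it suffers a loss after sending an amount $u\ge0$. The time of the loss and the window after it are

$$
\tau(x,u)=A_x^{-1}(u),\qquad F(x,u)=b\,w_x(\tau(x,u)).
$$

The function $A_x(t)$ is jointly continuous and increases strictly from $0$ to $\infty$ in $t$. So $\tau$ and $F$ are continuous on $[0,\infty)^2$ and strictly increasing in $u$. Lemma 1(a) gives

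$$
\tau(h^3x,h^4u)=h\,\tau(x,u),\qquad F(h^3x,h^4u)=h^3F(x,u). \tag{4}
$$

Lemma 1(b) gives $A_x(t)\ge\gamma t^4/16$. Together with Lemma 1(c), this yields

$$
\tau(x,u)\le2(u/\gamma)^{1/4},\qquad F(x,u)^{1/3}\le b^{1/3}x^{1/3}+2L(u/\gamma)^{1/4}. \tag{5}
$$

The discrete counterparts of $\tau$ and $F$ are

$$
g(x,u)=\min\{m\in\{0,1,\dots\}:S_x(m)\ge u\},\qquad f(x,u)=\bigl[\,b\,w_x(g(x,u))\,\bigr].
$$

The next lemma is our key estimate.

**Lemma 2.** *There is a constant $c$, depending only on $C,R,\beta$, such that for all real $x,u\ge0$,*

$$
|g(x,u)-\tau(x,u)|\le c,\qquad |f(x,u)^{1/3}-F(x,u)^{1/3}|\le c.
$$

*Proof.* We omit the arguments $(x,u)$. Since $w_x$ is increasing,

$$
A_x(m)-m\le S_x(m)\le A_x(m+1).
$$

The right inequality gives $g\ge\tau-1$. Let $\ell=(16/\gamma)^{1/3}$ and $m=\lceil\tau+\ell\rceil$. By Lemma 1(b),

$$
A_x(m)-u=\int_\tau^m w_x(s)\,ds\ge\frac\gamma{16}(m^4-\tau^4)\ge\frac\gamma{16}\,m(m-\tau)^3\ge m.
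$$

The left inequality now gives $S_x(m)\ge u$, so $g\le m$. Thus $|g-\tau|\le\ell+1$.

By Lemma 1(c), the cube roots of $b\,w_x(g)$ and $F$ differ by at most $L(\ell+1)$. Rounding moves a nonnegative number by at most $1$, and hence moves its cube root by at most $1$. So we may take $c=(L+1)(\ell+1)$. ∎

Before turning to random losses, we note that (4) also gives a quick proof of Proposition 1 of [6], where a loss occurs after every $1/p$ units of data. This result is not used later.

**Proposition 1.** *For each $p\in(0,1)$, the map $x\mapsto F(x,1/p)$ has a unique fixed point in $(0,\infty)$, namely*

$$
x^*=b\Bigl(\frac C\beta\Bigr)^{1/4}\Bigl(\frac{4R}{(4-\beta)p}\Bigr)^{3/4}.
$$

*Its iterates converge to $x^*$ from every $x>0$.*

*Proof.* Put $z=x/b$, $r=(\gamma/z)^{1/3}$, $s=rt-\beta^{1/3}$ and $\alpha=(4-\beta)\beta^{1/3}$. We have $\alpha<3$, because $4k-k^4$ is strictly increasing on $[0,1]$. In this notation,

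$$
w_x(t)=z(1+s^3),\qquad A_x(t)=\frac z{4r}(s^4+4s+\alpha).
$$

Take $t=\tau(x,1/p)$. Then $x$ is fixed exactly when $s=0$, that is, when $\alpha z/(4r)=1/p$. This gives $x=x^*$.

Differentiating (4) at $h=1$ gives $3x\,\partial_xF+4u\,\partial_uF=3F$. Also, $\partial_uF=b\,w_x'(t)/w_x(t)$. Therefore

$$
\frac{\partial\log F}{\partial\log x}=1-\frac{s^2(s^4+4s+\alpha)}{(1+s^3)^2}=-1+\frac{2+s^6-\alpha s^2}{(1+s^3)^2}.
$$

For $x\ne x^*$, this is less than $1$ because $A_x(t)>0$, and greater than $-1$ because $2+s^6\ge3s^2$. So the map strictly decreases $d(x)=|\log(x/x^*)|$ at every $x\ne x^*$. Any orbit thus stays in a compact subset of $(0,\infty)$, and $d$ converges along it. Each limit point $y$ of the orbit satisfies $d(F(y,1/p))=d(y)$, and hence equals $x^*$. ∎

## 4 Model with Random Losses

We construct all the chains from one sequence $\xi_0,\xi_1,\dots$ of independent exponential variables of mean one, independent of the initial windows. Put

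$$
\theta_p=\frac{p}{-\log(1-p)},\qquad N_n=\frac{\theta_p\xi_n}{p}.
$$

Then $0<\theta_p<1$, and $\theta_p\to1$ as $p\to0$. Since $\mathbb P(N_n>k)=(1-p)^k$, the model (2) is realized by

$$
G_n(p)=g(V_n(p),N_n),\qquad V_{n+1}(p)=f(V_n(p),N_n).
$$

We define the limiting chain on $[0,\infty)$ by

$$
\overline G_n=\tau(\overline V_n,\xi_n),\qquad \overline V_{n+1}=F(\overline V_n,\xi_n)=b\,w_{\overline V_n}(\overline G_n).
$$

For $y\ge0$ we have $\mathbb P(\overline G_n\ge y\mid\overline V_n=x)=e^{-A_x(y)}$. By (3), this is the chain defined by equations (14) and (22) of [6].

For $p>0$, write $X_n^p=p^{3/4}V_n(p)$ and $Y_n^p=p^{1/4}G_n(p)$. We include the limiting chain as the case $p=0$, by setting $X_n^0=\overline V_n$, $Y_n^0=\overline G_n$ and $\theta_0=1$. Multiply the bounds of Lemma 2 by $h=p^{1/4}$ and use (4). For every $p\in[0,1)$, we get

$$
\bigl|Y_n^p-\tau(X_n^p,\theta_p\xi_n)\bigr|\le cp^{1/4},\qquad
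\bigl|(X_{n+1}^p)^{1/3}-F(X_n^p,\theta_p\xi_n)^{1/3}\bigr|\le cp^{1/4}. \tag{6}
$$

The next lemma applies the classical Krylov–Bogolyubov averaging argument and recalls a standard test for uniqueness.

**Lemma 3.**

- *(a) There is a constant $B$ such that, for every $p\in[0,1)$, the chain $\{X_n^p\}$ has an invariant distribution $\pi_p$ with mean at most $B$.*
- *(b) A Markov chain with two distinct invariant distributions has two mutually singular ones.*

*Proof.* (a) By (5) and (6),

$$
(X_{n+1}^p)^{1/3}\le b^{1/3}(X_n^p)^{1/3}+\eta_n,\qquad \eta_n=2L(\xi_n/\gamma)^{1/4}+c.
$$

Start from $X_0^p=p^{3/4}\le1$. The triangle inequality for the norm $\|\cdot\|_3$ gives, for all $n$,

$$
\mathbb E[X_n^p]\le B:=\Bigl(1+\frac{\|\eta_0\|_3}{1-b^{1/3}}\Bigr)^3.
$$

Let $\mu_n$ be the average of the laws of $X_0^p,\dots,X_{n-1}^p$. These measures are tight, so a subsequence converges weakly to a distribution $\pi_p$ on the state space, with mean at most $B$.

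The transition kernel $P$ maps bounded continuous functions to bounded continuous functions. Indeed, the state space is discrete for $p>0$, and for $p=0$ this follows from the continuity of $F$. For any such function $\phi$, we have $|\int(P\phi-\phi)\,d\mu_n|\le2\|\phi\|_\infty/n$. Hence $\pi_pP=\pi_p$.

(b) Let $\mu=\mu^+-\mu^-$ be the Jordan decomposition of the difference of the two distributions. Both parts are nonzero. From $\mu=\mu P\le\mu^+P$ we get $\mu^+\le\mu^+P$, and equality holds because the total masses agree. So $\mu^+$ and $\mu^-$ are invariant, and it remains to normalize them. ∎

For the throughput, we also need the process observed in every round. Its state is $(v,j)$, where $v$ is the window after the last loss and $j$ is the index of the current round. Let $W(p)$ denote the window $\lfloor w_v(j)\rfloor$ under stationarity.

**Proposition 2.** *For integer windows and each $p\in(0,1)$, both $\{V_n(p)\}$ and the chain of states $(v,j)$ have unique stationary distributions. With $\{V_n(p)\}$ stationary,*

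$$
p^{3/4}\,\mathbb E[W(p)]=\frac{\theta_p+\epsilon_p}{\mathbb E[Y_0^p]+p^{1/4}},\qquad\text{where } 0\le\epsilon_p\le\frac{Bp^{1/4}+p}{b}. \tag{7}
$$

*In particular, $\mathbb E[W(p)]$ is finite.*

*Proof.* A loss in round $0$ takes $v$ to $[bv]$, which is smaller than $v$ unless $v=1$. So the states $1$ and $(1,0)$ can be reached from every state of the respective chains. Every stationary distribution gives them positive mass, and Lemma 3(b) gives uniqueness.

Take $\{V_n\}=\{V_n(p)\}$ stationary, using Lemma 3(a). By (5) and (6), $G_0=G_0(p)$ has finite mean. Define the probability distribution

$$
\nu(v,j)=\frac{\mathbb P(V_0=v,\ G_0\ge j)}{\mathbb E[G_0+1]}.
$$

Under $\nu$, the flow into $(v,j+1)$ is $\nu(v,j)(1-p)^{\lfloor w_v(j)\rfloor}=\nu(v,j+1)$. The flow into $(v,0)$ is $\mathbb P(V_1=v)/\mathbb E[G_0+1]=\nu(v,0)$. So $\nu$ is stationary, and

$$
\mathbb E[W(p)]=\frac{\mathbb E[S_{V_0}(G_0)]}{\mathbb E[G_0+1]}.
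$$

By the definitions of $g$ and $f$,

$$
0\le S_{V_0}(G_0)-N_0\le w_{V_0}(G_0)\le(V_1+1)/b.
$$

Since $p\,\mathbb E[N_0]=\theta_p$ and $p^{3/4}\,\mathbb E[V_1]\le B$, we obtain (7). ∎

## 5 Asymptotic Approximations

### 5.1 The window at loss epochs

The two propositions of this subsection form the main theorem. They hold for all $C,R>0$ and $\beta\in(0,1)$. We write $\mathbb P_x$ for the law under which $\overline V_0=x$ and $V_0(p)=\lfloor xp^{-3/4}\rfloor$.

**Proposition 3.** *The following hold for the model (2), with or without rounding of the update.*

*(a) Suppose that $p^{3/4}V_0(p)$ converges in distribution to $\overline V_0$ as $p\to0$, possibly along a sequence. Then the process $\{(p^{3/4}V_n(p),\,p^{1/4}G_n(p))\}_{n\ge0}$ converges in distribution to $\{(\overline V_n,\overline G_n)\}_{n\ge0}$, in the product topology.*

*(b) For every finite $M>0$,*

$$
\lim_{p\to0}\ \sup_{p^{3/4}\le x\le M,\ y\le M}\bigl|\mathbb P_x(p^{1/4}G_0(p)\ge y)-\mathbb P_x(\overline G_0\ge y)\bigr|=0.
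$$

*(c) For every $n\ge1$ and all $a_1,\dots,a_n\in[0,\infty)$,*

$$
\lim_{p\to0}\ \sup_{x\ge p^{3/4}}\bigl|\mathbb P_x(p^{3/4}V_i(p)\le a_i,\ 1\le i\le n)-\mathbb P_x(\overline V_i\le a_i,\ 1\le i\le n)\bigr|=0.
$$

*Proof.* Consider any sequence of the scaled chains, with parameters $p_k\in[0,1)$ tending to $0$ and with initial states converging almost surely to $\overline V_0$. By (6), the continuity of $\tau$ and $F$, and induction on $n$,

$$
(X_n^{p_k},Y_n^{p_k})\to(\overline V_n,\overline G_n)\quad\text{almost surely, for every }n. \tag{8}
$$

For (a), realize the initial states by applying their quantile functions to one uniform variable independent of $\{\xi_n\}$. They then converge almost surely, and (8) applies.

In (b), both probabilities equal $1$ when $y\le0$. In (c), both vanish when $bx>a_1+2$, because $\overline V_1\ge bx$ and $X_1^p\ge bx-2$. So in both parts we may restrict $x$ and $y$ to bounded sets. By compactness, it suffices to show that the differences tend to $0$ along any sequence $(p_k,x_k,y_k)\to(0,x,y)$ with $x_k\ge p_k^{3/4}>0$.

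Apply (8) to the discrete chains started from $\lfloor x_kp_k^{-3/4}\rfloor$, and again to the limiting chain started from $x_k$. In both cases the almost sure limit is the limiting chain started from $x$. The laws of its variables $\overline G_0,\overline V_1,\dots,\overline V_n$ have no atoms, since $\tau$ and $F$ are strictly increasing in $u$. Hence the indicators of the two events being compared have the same almost sure limit. Bounded convergence finishes the proof. ∎

**Proposition 4.** *The chain $\{\overline V_n\}$ has a unique invariant distribution $\pi_0$, which is equivalent to Lebesgue measure on $[0,\infty)$. The chain is Harris recurrent: from every $x\ge0$, it almost surely visits any given Borel set $D\subset[0,\infty)$ of positive Lebesgue measure infinitely often.*

*Proof.* Given $\overline V_0=x$, the variable $\overline G_0$ has the positive density $w_xe^{-A_x}$ on $(0,\infty)$. The map $t\mapsto b\,w_x(t)$ is a smooth increasing bijection from $(0,\infty)$ onto $(bx,\infty)$, with at most one critical point. Hence the transition kernel $P$ satisfies

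$$
P(x,\cdot)\ \text{is equivalent to Lebesgue measure on }(bx,\infty). \tag{9}
$$

*Invariant distribution.* Existence is given by Lemma 3(a). Let $\mu$ be any invariant distribution, and let $a$ be the smallest point of its support. By (9), $\mu=\mu P$ is absolutely continuous. For $a'>a$ we have $\mu([0,a'))>0$, so $\mu$ charges every subset of $(ba',\infty)$ of positive Lebesgue measure. Letting $a'\downarrow a$ gives $a\le ba$. Thus $a=0$, and $\mu$ is equivalent to Lebesgue measure. Uniqueness now follows from Lemma 3(b).

*Harris recurrence.* Let $q(x)$ be the probability that the chain started from $x$ visits $D$ only finitely often. Then $q=Pq$. The Poincaré recurrence theorem says that a stationary sequence returns to $D$ infinitely often, almost surely on the event that it starts in $D$. Hence $\int_Dq\,d\pi_0=0$. Since $\pi_0(D)>0$, the set $Z=\{x:q(x)=0\}$ is nonempty.

If $x\in Z$, then $Pq(x)=0$, so by (9) almost every point of $(bx,\infty)$ lies in $Z$. Therefore $\inf Z\le b\inf Z$. It follows that $\inf Z=0$ and that $q=0$ almost everywhere. Using (9) once more, we get $q(x)=Pq(x)=0$ for every $x$. ∎

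### 5.2 Throughput

In [6], the stationary mean of $p^{1/4}G_0(p)$ is replaced by that of $\overline G_0$ without proof, and the dependence on $R$ is found by simulation. We can now justify both steps.

**Proposition 5.** *For the model (2) with integer windows, $\pi_p$ converges weakly to $\pi_0$ as $p\to0$, and*

$$
\lim_{p\to0}p^{3/4}\,\mathbb E[W(p)]=\frac1{\mathbb E_{\pi_0}[\overline G_0]}=\kappa(\beta)\,C^{1/4}R^{3/4},
$$

*where $\kappa(\beta)\in(0,\infty)$ depends only on $\beta$.*

*Proof.* By Lemma 3(a), the family $\{\pi_p\}$ is tight. Let $\mu$ be a weak limit along a sequence $p\to0$, and start each chain from $\pi_p$. Then $X_1^p$ also has law $\pi_p$, so Proposition 3(a) gives $\mu=\mu P$. By Proposition 4, $\mu=\pi_0$. Hence $\pi_p\to\pi_0$.

By Proposition 3(a) again, the stationary variable $Y_0^p$ converges in distribution to the stationary variable $\overline G_0$. By (5) and (6), $Y_0^p\le2(\xi_0/\gamma)^{1/4}+c$. So $\mathbb E[Y_0^p]\to\mathbb E_{\pi_0}[\overline G_0]\in(0,\infty)$, and (7) gives the first equality.

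For the second, put $\sigma=\gamma^{1/4}=C^{1/4}R^{3/4}$. By (1),

$$
\sigma^{-1}w_{\sigma x}(t/\sigma)=\bigl(t-(\beta x/b)^{1/3}\bigr)^3+x/b.
$$

This function does not involve $C$ or $R$, and neither does its integral $A_{\sigma x}(t/\sigma)$. The same is then true of $\sigma\,\tau(\sigma x,u)$ and $\sigma^{-1}F(\sigma x,u)$, which define the process $(\overline V_n/\sigma,\ \sigma\overline G_n)$. So the stationary law of $\sigma\overline G_0$ depends only on $\beta$, and we take $\kappa(\beta)=1/\mathbb E_{\pi_0}[\sigma\overline G_0]$. ∎

The throughput $\mathbb E[W(p)]/R$ is therefore asymptotic to $\kappa(\beta)(C/R)^{1/4}p^{-3/4}$. We do not obtain $\kappa$ in closed form. For $C=0.4$ and $\beta=0.3$, the Monte Carlo estimate reported in [6] corresponds to $\kappa(\beta)C^{1/4}\approx1.30$.

## 6 Comparison with the Earlier Proof

The table lists the steps of the main theorem and the argument used for each.

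| Step | In [6] | Here |
|---|---|---|
| Time between losses | Expansion in power sums, termwise limits, and a second pass for uniformity | One comparison of a sum with an integral (Lemma 2) |
| Convergence of the chain | Induction on joint distribution functions, an appendix on uniform weak convergence, and a further argument for random initial windows | The pathwise limit (8) |
| Tail of $\overline G_0$ | Minimization of the exponent over $x$, with the sign of the resulting constant checked numerically for $C=0.4$ | One completed square (Lemma 1(b)), valid for all parameters |
| Invariant distribution and Harris recurrence | Irreducibility, moment generating function bounds, and a drift theorem for general state spaces | Averaging (Lemma 3) and property (9) |

The two further drift computations which [6] makes for fixed $p$ are also unnecessary, because Lemma 3 treats the discrete chains and their limit together.

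## 7 Conclusion

We have reproved the limit theorem of [6] for one CUBIC connection with constant RTT, independent packet losses, no window cap and no Reno mode. The proof compares the discrete and fluid sources over a single loss cycle. On the cube root scale, their difference is bounded by a constant and the window satisfies a contracting linear inequality. The first fact gives convergence to the limiting chain, and the second gives its invariant distribution. Uniqueness and Harris recurrence then follow from the transition density. The same estimates prove the $p^{-3/4}$ law for the stationary mean window.

## References

[1] S. Ha, I. Rhee and L. Xu, "CUBIC: a new TCP-friendly high-speed TCP variant," *SIGOPS Operating Systems Review*, vol. 42, pp. 64–74, 2008.

[2] L. Xu, S. Ha, I. Rhee, V. Goel and L. Eggert, "CUBIC for fast and long-distance networks," RFC 9438, 2023.

[3] V. Dumas, F. Guillemin and P. Robert, "A Markovian analysis of additive-increase multiplicative-decrease algorithms," *Advances in Applied Probability*, vol. 34, no. 1, pp. 85–111, 2002.

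[4] T. J. Ott and J. Swanson, "Asymptotic behavior of a generalized TCP congestion avoidance algorithm," arXiv:math/0608476, 2006.

[5] A. Misra, T. J. Ott and J. Baras, "Markov processes with state-dependent failure rates and application to RED and TCP window dynamics," 2003.

[6] S. Poojary and V. Sharma, "An asymptotic approximation of TCP CUBIC," arXiv:1510.08496. Journal version: "An asymptotic approximation for TCP CUBIC," *Queueing Systems*, vol. 91, pp. 171–203, 2019.

[7] K. Simon, S. Molnár, J. Komjáthy and P. Móra, "Large deviation multifractal analysis of a process modeling TCP CUBIC," arXiv:1705.11039, 2017.

[8] S. Asmussen and P. W. Glynn, "A new proof of convergence of MCMC via the ergodic theorem," *Statistics and Probability Letters*, vol. 81, pp. 1482–1485, 2011.
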